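# Low Cut Rank at Every Cut Forces Quasi-Polynomial Border Rank of Coalitional Value Tensors

Claude

*Autonomous unpublished manuscript*

## Abstract

A game on $N$ players is a tensor of format $2\times\cdots\times2$, and its cut ranks are the ranks of its matrix unfoldings. A limit of sums of $r$ product games has cut rank at most $r$ at every cut. We prove the converse up to a quasi-polynomial loss. If all cut ranks are at most $r$, then the border rank is at most $\exp((\log r\log N)^{O(1)})$, and the game has an exact tensor train with commuting cores within the same bound. In particular, multilinear read-once oblivious algebraic branching programs that are small in every variable order have commutative simulations of quasi-polynomial width. The method also shows that a form of degree $D$ with at most $r$ linearly independent partial derivatives of each order has border Waring rank at most $\exp(O(\log^{10}(rD)))$. The main step is a vanishing theorem for products of polylogarithmically many elements that are integral over the relations of a tensor.

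## 1 Introduction

Shapley-type explanations are computed from a value function $v$ on the coalitions of $N$ players. The table of $v$ is a tensor of order $N$, and the rank of its unfolding across a cut determines the bond dimension that a tensor train (TT) needs there. Katar [1] showed that this cut rank agrees, to within two, with the rank of the matrix of Harsanyi dividends that cross the cut. That paper also exhibits several families with small cut rank at *every* cut: sparse, additive, multiplicative, symmetric and low-degree games.

This paper asks what such games have in common. Two mechanisms keep all cut ranks small. The game may be a limit of short sums of product games $\prod_{i\in S}a_i$, or it may be computed by multiplying elements of a small commutative algebra. We show that each mechanism accounts for all examples, up to a quasi-polynomial change in size. The question has a counterpart in three fields.

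In cooperative game theory and explanation methods, a TT surrogate depends on an order of the players. One would like to know whether a game that is compressible in every order has a compact description that uses no order at all.

In quantum information, cut rank is Schmidt rank, while border rank measures multipartite entanglement. The question is whether a state can be weakly entangled across all bipartitions and still have exponentially large border rank.

In algebraic complexity, ranks of unfoldings and dimensions of spaces of partial derivatives are the basic lower bounds for tensor rank and Waring rank. The question is how far from the truth these bounds can be.

The contributions are as follows.

1. **Border rank and commutative rank (Theorem 1).** Both are quasi-polynomial in $N$ and the largest cut rank. Corollary 1 states the consequences for games, quantum states and branching programs.
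2. **A vanishing theorem (Theorem 2).** A product of polylogarithmically many elements on disjoint blocks of players is a relation of the tensor whenever each factor is integral over the relations on its own block.
3. **Forms (Theorem 3).** Partial derivatives determine border Waring rank up to a quasi-polynomial, in any number of variables.

Section 2 reviews related work and Section 3 fixes notation. Section 4 deduces Theorem 1 from Theorem 2. Section 5 gives two tools. Section 6 proves a vanishing statement in graded rings and treats forms, and Section 7 proves Theorem 2. Sections 8 and 9 contain open problems and limitations. One geometric proof is in the Appendix.

## 2 Related work

### 2.1 Cut rank and flattenings

Unfoldings are also called flattenings. Landsberg and Manivel [2] proved that a tensor has border rank at most two exactly when all its flattenings have rank at most two. The corresponding statement fails for rank three. Draisma and Kuttler [3] used the variety of tensors with bounded flattening ranks to prove that bounded border rank is defined by equations of bounded degree. Efremenko, Garg, Oliveira and Wigderson [4] proved limits on what rank methods can certify.

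These results do not give a quasi-polynomial upper bound on border rank in terms of flattenings. We know of no earlier bound that is subexponential in $N$ when $r$ is an arbitrary polynomial in $N$.

### 2.2 Branching programs and partial derivatives

A TT is the coefficient form of a read-once oblivious algebraic branching program (ROABP), whose width is governed by Nisan's rank characterization [5]. Diagonal, commutative and any-order ROABPs form an increasing chain of models [6, 7, 8]. Ramya and Tengse [8] related the separation of the first two to the separation of Waring rank from the partial derivative measure of Nisan and Wigderson [9]. Bhargava and Tengse [10] constructed small commutative ROABPs for polynomials with few partial derivatives.

For multilinear polynomials, Theorem 1 rules out a super-quasi-polynomial gap between any-order and commutative ROABPs. It does the same for diagonal ROABPs when limits are allowed.

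### 2.3 Algebraic background

Several steps adapt classical ideas. Lemma 1 is a low-support argument of the kind used for rank concentration [6]. Lemma 3 is modelled on the reduction theorem of Eakin and Sathaye [11]. Lemma 4 is a Briançon–Skoda type statement [12], proved by the familiar method of pulling a complex back to a blow-up, as in [13]. Lemma 5 uses the chains that occur in Kronecker's theory of matrix pencils.

All of these lemmas are proved below. Beyond basic sheaf cohomology, the only substantial input to Theorems 1–3 is resolution of singularities [14].

## 3 Setting and notation

Vector spaces are complex. Let $V_i=\mathbb C^2$ and $V_S=\bigotimes_{i\in S}V_i$. A *tensor* is a linear functional $f$ on $V_{[N]}$. The value tensor of a game takes the value $v(S)$ on the standard basis vector indexed by $S$.

For $a\in V_S$, the functional $f(a\otimes\cdot)$ is a *contraction* of $f$. We call $a$ a *relation* if this contraction is zero. The relations form a subspace $I_S\subseteq V_S$, whose codimension is the cut rank $\chi_S$. For disjoint $S,T$,

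$$a\in I_S\iff a\otimes V_T\subseteq I_{S\cup T}.\tag{1}$$

Contraction does not increase the largest cut rank. Throughout, all cut ranks of $f$ are at most $r$, with $r,N\ge2$, and $m=\lfloor\log_2r\rfloor$.

The *border rank* $\underline{\mathrm R}(f)$ is the least $k$ such that $f$ is a limit of sums of $k$ product tensors. The *commutative rank* $\operatorname{cr}(f)$ is the least dimension of a commutative algebra $A$ admitting linear maps $a_i:V_i\to A$ and $\lambda:A\to\mathbb C$ with

$$f(z_1\otimes\cdots\otimes z_N)=\lambda\bigl(a_1(z_1)\cdots a_N(z_N)\bigr).$$

The multiplication matrices of $A$ then form a TT with commuting cores. Both quantities lie between $\max_S\chi_S$ and $2^N$. Both are subadditive, and both are submultiplicative for products of tensors on disjoint sets of players.

A *plane* is a two-dimensional space. For planes $P_b$ we write $P_H=\bigotimes_{b\in H}P_b$, and similarly for products of vectors. The *Segre ring* of a set $B$ of players has graded pieces $\mathcal R_d=\bigotimes_{i\in B}\operatorname{Sym}^dV_i$.

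**Genericity.** A constructible condition on a complex parameter vector either holds on a dense Zariski-open set or fails on one. We choose *generic* parameters in the intersection of these open sets, for the finitely many conditions under discussion. A condition that holds at the chosen values then holds on a dense set, even if some of the parameters are kept fixed.

**Lemma 1 (Low support).** *Let $P_b\subseteq V_{B_b}$ be planes, where the sets $B_b$ are disjoint. Choose generic bases $x_b,y_b$ of these planes.*

1. *Modulo relations, each $P_H$ is spanned by monomials with at most $m$ factors $y_b$.*
2. *In the Segre ring of any $B$, the quotient $\mathcal R/(I_B)$ has dimension at most $(Nd+1)^m$ in degree $d$.*

*Proof.* If $|H|=m+1$, then $\dim P_H>r$, so $P_H$ contains a nonzero relation. In generic bases its coefficient of $y_H$ is nonzero. It therefore rewrites $y_H$ in terms of monomials with fewer factors $y_b$. Repeating this proves the first claim.

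For $P_i=V_i$, the same rewriting in $\mathcal R_d$ leaves only monomials in which at most $m$ players carry a positive power of $y_i$. There are at most $\sum_{a\le m}\binom Na d^a\le(Nd+1)^m$ of them. ∎

Let $\mathbb K=\bigcup_D\mathbb C((t^{1/D}))$ be the algebraically closed field of Puiseux series. Put $|z|=2^{-\operatorname{ord}z}$ and $\mathcal O=\{z:|z|\le1\}$. This absolute value is ultrametric and equals one on $\mathbb C\setminus\{0\}$.

For a $\mathbb C$-linear map $\Phi:U\to\mathbb K$ on a finite-dimensional space, write $|\Phi(U)|=\max_{u\in U}|\Phi(u)|$. Each set $\{u:|\Phi(u)|\le c\}$ is a subspace. Hence the maximum is attained on every spanning set and at every generic vector. For the same reason, a bound that holds for a dense set of members of a polynomial family holds on the span of the whole family.

Now let $\mathcal R$ be a Segre ring or a Veronese ring $\bigoplus_d\operatorname{Sym}^{dj}W$. A *point* is a map $\phi:\mathcal R_1\to\mathbb K$ obtained by substituting elements of $\mathbb K$ for the variables, normalized so that $|\phi(\mathcal R_1)|=1$. Points with complex coordinates are product tensors in the Segre case and $j$-th powers of linear forms in the Veronese case. For a subspace $I\subseteq\mathcal R_1$, define

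$$\overline I=\{g\in\mathcal R_1:\ |\phi(g)|\le|\phi(I)|\ \text{ for every point }\phi\}.\tag{2}$$

This is a subspace containing $I$. Condition (2) is the valuative criterion for integral dependence.

**Lemma 2 (The annihilator of $\overline I$).** *If $\operatorname{codim}I\le r$, then $\overline I^{\perp}$ has a basis of at most $r$ functionals, each a limit of linear combinations of $r$ complex points. If $I=I_B$ in a Segre ring, each of them also has commutative rank at most $(N+1)(N^2+1)^m$.*

*Proof.* By (2), $\overline I^\perp$ is spanned by the coefficient functionals $\nu=[t^e]\phi$, where $\phi$ is a point and $|\phi(I)|<|t^e|$. Choose a basis among them and fix one member. After substituting a positive rational power of $t$ for $t$, we may assume $0\le e<1$.

Let $e$ and all exponents in the coordinates of $\phi$ lie in $D^{-1}\mathbb Z$. For $\zeta^D=1$, let $\phi_\zeta$ be the point obtained by $t^{1/D}\mapsto\zeta t^{1/D}$. Then

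$$D^{-1}\sum_\zeta\zeta^{-eD}\phi_\zeta=t^e\bigl(\nu+O(t)\bigr).$$

Fix a complex linear projection onto $I^\perp$, and let $\psi_\zeta$ be the image of $\phi_\zeta$. The entries of $\phi_\zeta-\psi_\zeta$ have order greater than $e$.

The $\psi_\zeta$ span a $\mathbb K$-space of dimension at most $r$. Choose among them a basis whose determinant, in fixed coordinates on that space, has largest absolute value. By Cramer's rule, every $\psi_\zeta$ is an $\mathcal O$-linear combination of this basis. Thus $\nu$ equals $t^{-e}$ times an $\mathcal O$-linear combination of at most $r$ points, up to terms of positive order. Truncating the series and letting $t\to0$ proves the first claim.

For the second, write $\phi=\bigotimes_i\phi_i$ and choose generic bases $x_i,y_i$ of the $V_i$. Put $c_i=\phi_i(y_i)/\phi_i(x_i)\in\mathcal O$, and work modulo series of order greater than $e$. The substitution $x_i=1$, $y_i=c_i$ then annihilates $I_B$.

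Let $M_d$ be the complex span of the products of at most $d$ of the $c_i$. Lemma 1 gives $\dim M_d\le(Nd+1)^m$. Make $\bigoplus_{d=0}^{|B|}M_d$ a graded algebra, with products of higher degree set to zero. Send $x_i,y_i$ to $1,c_i\in M_1$, and put $\lambda(z)=[t^e](\phi(x_B)z)$ on the top piece. This represents $\nu$. ∎

## 4 Border rank and commutative rank

**Theorem 1 (Cut ranks bound border rank and commutative rank).** *There is an absolute constant $K$ such that every tensor on $N$ players with all cut ranks at most $r$ satisfies*

$$\max\{\underline{\mathrm R}(f),\operatorname{cr}(f)\}\le Q(r,N):=\exp\bigl(K(\log_2r\,\log_2N)^{138}\bigr).$$

The exponent has not been optimized. We deduce the theorem from the following statement, which is proved in Section 7.

**Theorem 2 (Vanishing).** *There is an integer $n=O((\log r\log N)^{68})$ with the following property. For every tensor on at most $N$ players with all cut ranks at most $r$, and all disjoint nonempty sets $B_1,\dots,B_n$,*

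$$\overline{I_{B_1}}\otimes\cdots\otimes\overline{I_{B_n}}\subseteq I_{B_1\cup\dots\cup B_n}.$$

*Proof of Theorem 1.* Let $\beta=\max\{r,(N+1)(N^2+1)^m\}$. Suppose that $f$ has $N'$ players, where $n\le N'\le N$. Partition them into $n$ blocks $B_b$, each of size at least $N'/(2n)$.

For each block, take the basis $(\nu_{b,a})_a$ from Lemma 2 and vectors $e_{b,a}$ dual to it. Then $\pi_b=\sum_a\nu_{b,a}(\cdot)e_{b,a}$ is a projection with kernel $\overline{I_{B_b}}$. Theorem 2 gives $f\circ\bigotimes_b(1-\pi_b)=0$. Expanding this identity yields

$$f=\sum_{\varnothing\ne T\subseteq[n]}(-1)^{|T|+1}\sum_{(a_b)_{b\in T}}\Bigl(\bigotimes_{b\in T}\nu_{b,a_b}\Bigr)\otimes f\Bigl(\bigotimes_{b\in T}e_{b,a_b}\otimes\cdot\Bigr).\tag{3}$$

The last factor in each term is a contraction of $f$. It has at most $(1-1/(2n))N'$ players, and its cut ranks are still at most $r$.

One application of (3) therefore costs a factor of at most $(1+r\beta)^n$ in either measure. After $O(n\log N)$ applications fewer than $n$ players remain, and the bound $2^n$ applies. The logarithm of the total is $O(n^2\log r\log^2N)$. ∎

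**Corollary 1.**

(a) *Games.* If every cross-cut dividend matrix of $v$ has rank at most $r$, then $v$ is a limit of games $S\mapsto\sum_jc_j\prod_{i\in S}a_{ij}$ with complex parameters and at most $Q(r+2,N)$ terms.

(b) *States.* An $N$-qubit state with all Schmidt ranks at most $r$ is a limit of images, under local linear maps, of a Greenberger–Horne–Zeilinger state with at most $Q(r,N)$ levels.

(c) *Branching programs.* A multilinear complex polynomial with an ROABP of width $r$ in every variable order has a commutative ROABP of width at most $Q(r,N)$. It is also a limit of diagonal ROABPs within that width.

(d) *Most cuts.* If $\chi_S\le r$ for more than half of all subsets $S$, then both bounds of Theorem 1 hold with $Q(r^2,N)$.

*Proof.* For (a), Theorem 1 of [1] states that each cut rank exceeds the rank of its cross-cut dividend matrix by at most two. Product tensors that are nonzero at the empty coalition are dense among product tensors, and they have the displayed form.

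Parts (b) and (c) restate Theorem 1. For (c), every cut is a prefix cut of some order, so its rank in the coefficient tensor is at most $r$.

For (d), Song, Chen, Sun and Hu [15] proved $\operatorname{rank}\rho_{BC}\le\operatorname{rank}\rho_{AB}\cdot\operatorname{rank}\rho_{AC}$ for the marginals of every tripartite density operator. In our notation this gives $\chi_{S\triangle S'}\le\chi_S\chi_{S'}$. For every $T$ there is an $S$ such that both $S$ and $S\triangle T$ have cut rank at most $r$. ∎

**Remark 1.** One order of the players is not enough. A product of $N/2$ entangled pairs has TT ranks at most two and border rank $2^{N/2}$. The bound also cannot be linear in $r$. By a dimension count, a generic tensor has border rank at least $2^N/(N+1)$, although its cut ranks are at most $2^{N/2}$.

## 5 Localization and division

A *point of $P_C$* is a product $p=\bigotimes_{c\in C}p_c$ of linear maps $p_c:P_c\to\mathbb K$ with $|p_c(P_c)|=1$. The first lemma shows that fixing such a point on a few planes constrains a tensor on the remaining planes.

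Let $q\ge2$ and let $J\subseteq P_T$ have codimension at most $\rho$. For each $b\in T$, let $\delta_b\in P_b^{\otimes q}$ have zero image in $\operatorname{Sym}^qP_b$. For $S\subseteq T$, let $M_S$ be the image of $\delta_S\otimes P_{T\setminus S}^{\otimes q}$ in $(P_T/J)^{\otimes q}$. Call $C\subseteq T$ *good* if

$$M_{T\setminus C}\subseteq\sum_{c\in C}M_{\{c\}}.$$

**Lemma 3 (Localization).**

1. *At most $\rho^q$ subsets of $T$ of any given size fail to be good.*
2. *Let $C$ be good and let $p$ be a point of $P_C$. Suppose that $\Phi_1,\dots,\Phi_q:P_{T\setminus C}\to\mathbb K$ are bounded by $\Lambda$ and satisfy $|(p\otimes\Phi_l)(J)|\le1$. Then*
$$|(\Phi_1\otimes\cdots\otimes\Phi_q)(\delta_{T\setminus C})|\le\Lambda^{q-1}.$$

*Proof.* For each $C$ of the given size that is not good, choose $z_C\in M_{T\setminus C}$ outside $\sum_{c\in C}M_{\{c\}}$. If $C'\ne C$ is another such set, there is $c\in C\setminus C'$, and $z_{C'}\in M_{\{c\}}$. So no $z_C$ lies in the span of the others. This proves the first claim.

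For the second, choose $u\in P_C$ with $|p(u)|=1$. Since $C$ is good, $u^{\otimes q}\otimes\delta_{T\setminus C}$ is a sum of terms of two kinds. Terms of the first kind contain some $\delta_c$ with $c\in C$. Terms of the second kind have an element of $J$ in one of the $q$ copies.

The functional $\bigotimes_l(p\otimes\Phi_l)$ vanishes on the first kind, because $p_c^{\otimes q}(\delta_c)=0$. It is bounded by $\Lambda^{q-1}$ on the second. ∎

The next lemma converts inequalities at points into an identity. Put $\mathcal S_d=\bigotimes_{c\in C}\operatorname{Sym}^dP_c$, so that $\mathcal S_1=P_C$.

**Lemma 4 (Division).** *Let $|C|=s\ge1$. For $0\le a\le s$, let $U_a$ be finite-dimensional, let $J_a\subseteq P_C\otimes U_a$ be a subspace, and let $G_a\in U_a$. Suppose that, for every $a$, every point $p$ of $P_C$ and every linear $\Phi:U_a\to\mathbb K$,*

$$|(p\otimes\Phi)(J_a)|\le1\quad\Longrightarrow\quad|\Phi(G_a)|\le1.\tag{4}$$

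*Then, inside $\mathcal S_{s+1}\otimes U_0\otimes\cdots\otimes U_s$,*

$$\mathcal S_{s+1}\otimes G_0\otimes\cdots\otimes G_s\subseteq\sum_{a=0}^s(\mathcal S_s\cdot J_a)\otimes\bigotimes_{a'\ne a}U_{a'}.$$

The proof is in the Appendix. The number $s+1$ of factors does not depend on the dimensions of the $U_a$.

## 6 Vanishing in a graded ring

**Proposition 1 (Graded vanishing).** *Let $\mathcal R$ be a Segre or Veronese ring, let $I\subseteq\mathcal R_1$, and let $A$ be a graded quotient of $\mathcal R/(I)$. Suppose that $s\ge2$ and $(\dim A_{2s})^2<\binom{2s}s$. Put $k=3s^3(s+1)$. Then*

$$g_1\cdots g_k\,A_{s(s+1)}=0\qquad\text{for all }g_1,\dots,g_k\in\overline I.$$

*Proof.* By polarization we may take all $g_i$ equal to one element $g$. Put $d=3s^3$.

*Step 1: reduction to an inequality.* For $b\in T=[2s]$, take a plane $P_b$ with basis $x_b,y_b$ and a generic linear map $P_b\to\mathcal R_1$. Apply Lemma 3 to the kernel of the multiplication map $P_T\to A_{2s}$, with $q=2$ and $\delta_b=x_b\otimes y_b-y_b\otimes x_b$. It gives a good set $C$ of size $s$.

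Let $J$ be the kernel of $P_C\otimes A_d\to A_{s+d}$. We will verify (4) for $U_a=A_d$, $J_a=J$ and $G_a=g^d$. Lemma 4, followed by multiplication into $A$, then gives

$$g^k\prod_{c\in C}x_c^{s+1}=0.$$

By genericity this holds for all choices of the $x_c\in\mathcal R_1$. The products $\prod_cx_c^{s+1}$ span $A_{s(s+1)}$, so the proposition follows.

Suppose, for a contradiction, that $|(p\otimes\Phi)(J)|\le1<|\Phi(g^d)|$. Put $\Lambda=|\Phi(A_d)|$ and $\epsilon=1/\Lambda<1$. Apply Lemma 3 to $\Phi(a\,\cdot)$ and $\Phi(a'\,\cdot)$, and then vary the maps from the planes outside $C$. This gives

$$\bigl|(\Phi\otimes\Phi)\bigl((w\otimes u-u\otimes w)^s(a\otimes a')\bigr)\bigr|\le\Lambda\tag{5}$$

for all $w,u\in\mathcal R_1$ and $a,a'\in\mathcal R_{d-s}$.

Choose $w$ with $|\Phi(w^d)|=\Lambda$, where $w$ is a product vector in the Segre case and a $j$-th power in the Veronese case. This is possible because such $w^d$ span $\mathcal R_d$. Take the factors of $w$ as variables and set them equal to one. The $\mathcal R_e$ become nested spaces of polynomials, and $\mathcal R_1$ is spanned by a set of monomials closed under taking divisors.

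The functional $\lambda=\Phi/\Phi(w^d)$ is bounded by one on $\mathcal R_d\otimes\mathcal O$. It satisfies $\lambda(1)=1$ and $|\lambda(g^d)|>\epsilon$.

*Step 2: approximate eigenvalues.* For $u\in\mathcal R_1$ and $a\in\mathcal R_{d-s}$, define

$$E_{u,a}(z)=\lambda\bigl((z-u)^sa\bigr)\in\mathcal O[z],\qquad\omega_u(z)=\max\bigl\{\epsilon,\ \max_a|E_{u,a}(z)|\bigr\}.$$

Inequality (5) says that $|\lambda(E_{u,a}(u)a')|\le\epsilon$.

Fix $u$. The polynomial $E=E_{u,1}$ is monic of degree $s$, so its roots $\theta_1,\dots,\theta_s$ lie in $\mathcal O$. Choose $\tau\in\mathcal O$ with $|\tau|=\epsilon$. For generic $a$ and generic $\kappa\in\mathbb C$, the polynomial $E'=E_{u,a}+\kappa\tau$ satisfies $|E'(\theta_i)|=\omega_u(\theta_i)$ for every $i$.

Let $H$ lie in the ideal $(E,E')$ of $\mathcal O[z]$ and have degree at most $d$. Dividing the coefficient of $E'$ by $E$, we can write $H=H_1E+H_2E'$ with $\deg H_2<s$, and hence $\deg H_1\le d-s$. Therefore

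$$|\lambda(H(u))|\le\epsilon.\tag{6}$$

The polynomial $\prod_i(E'(z)-E'(\theta_i))$ is divisible by $E$, so the constant $\prod_iE'(\theta_i)$ lies in $(E,E')$. By (6), one of the roots, which we call $\theta(u)$, satisfies

$$\omega_u(\theta(u))\le\epsilon^{1/s}.\tag{7}$$

*Step 3: the eigenvalues come from a point.* Suppose that a constant $c\in\mathcal O$ can be written as $c=\sum_{i=1}^3h_i(u_i-z_i)$, with $h_i\in\mathcal R_1\otimes\mathcal O$, $u_i\in\mathcal R_1$ and $z_i\in\mathcal O$. Each term in the expansion of $c^{3s}$ is some $(u_i-z_i)^s$ times an element of $\mathcal R_{5s}\otimes\mathcal O$. Since $6s\le d$, applying $\lambda$ gives

$$|c|^{3s}\le\max_i\omega_{u_i}(z_i).\tag{8}$$

Put $\eta=\epsilon^{1/(3s^2)}$. By (7) and (8), each of the following has absolute value at most $\eta$:

$$\theta(1)-1,\qquad\theta(h),\qquad\theta(\alpha u+u')-\alpha\theta(u)-\theta(u'),\qquad\theta(uu')-\theta(u)\theta(u').$$

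Here $h\in I$, $\alpha\in\mathbb C$ and $u,u'\in\mathcal R_1$, with $uu'\in\mathcal R_1$ in the last expression. The first two cases use $\omega_1(1)=\omega_h(0)=\epsilon$. The third uses the linear relation among $u$, $u'$ and $\alpha u+u'$. The last expression equals

$$u'(u-\theta(u))+\theta(u)(u'-\theta(u'))-(uu'-\theta(uu')).$$

Let $\phi$ be the point that sends each remaining variable $y$ to $\theta(y)$. Errors do not accumulate in an ultrametric. Induction on monomials, and then on sums, gives $|\phi(u)-\theta(u)|\le\eta$ for every $u\in\mathcal R_1$. Hence $|\phi(I)|\le\eta$. Since $g\in\overline I$, it follows that $|\theta(g)|\le\eta$.

*Step 4: the contradiction.* For $z\in\mathcal O$, apply (8) to $z-\theta(g)=(g-\theta(g))-(g-z)$. Together with Step 3, this gives

$$|z|^{3s}\le\max\{\omega_g(z),\epsilon^{1/s}\}\le\omega_g(z)^{1/s}.$$

Take $E,E',\theta_i$ as in Step 2 for $u=g$. Then $\beta_i=\theta_i^{3s^2}/E'(\theta_i)$ lies in $\mathcal O$. The polynomial $\prod_i(z^{3s^2}-\beta_iE'(z))$ is divisible by $E$ and is congruent to $z^d$ modulo $E'$. Thus $z^d\in(E,E')$, and (6) gives $|\lambda(g^d)|\le\epsilon$. This contradicts Step 1. ∎

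The *border Waring rank* of a form of degree $D$ is the least $k$ such that it is a limit of sums of $k$ $D$-th powers of linear forms. It is at least the dimension of the span of the partial derivatives of any given order.

**Theorem 3 (Partial derivatives bound border Waring rank).** *Let $F$ be a complex form of degree $D\ge2$, in any number of variables. If its partial derivatives of each order span a space of dimension at most $r$, then its border Waring rank is at most $\exp(O(\log^{10}(rD)))$.*

*Proof.* Write $F(z)=f(z^D)$, with $f$ a functional on $\operatorname{Sym}^DW$. Let $I_a\subseteq\operatorname{Sym}^aW$ consist of the $h$ with $f(h\,\cdot)=0$, and let $I_a$ be the whole space for $a>D$. These spaces form an ideal and have codimension at most $r$. Passing to $W/I_1$, we may assume $\dim W\le r$.

Put $s=2m+2$, $k=3s^3(s+1)$ and $q=k+s(s+1)$. If $D\ge q$, let $j=\lfloor D/q\rfloor$. Proposition 1 applies to $A=\bigoplus_d\operatorname{Sym}^{dj}W/I_{dj}$. It shows that $f$ vanishes on $(\overline{I_j})^k\operatorname{Sym}^{D-kj}W$.

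Regard $f$ as a functional on $(\operatorname{Sym}^jW)^{\otimes k}\otimes\operatorname{Sym}^{D-kj}W$. Expand the first $k$ factors as in (3), apply Lemma 2, and evaluate at powers of $z$. This expresses $F$ as a limit of sums of at most $(1+r^2)^k$ terms. Each term is a product of at most $k$ powers of linear forms and one fixed form of degree at most $(1-1/(2q))D$. The latter is a linear combination of derivatives of $F$, so it again satisfies the hypothesis.

After $O(q\log D)$ rounds the remaining forms have degree less than $q$, and each has at most $r^q$ monomials. Every final product involves $h=O(kq\log D)$ linear forms. Such a product has Waring rank at most $(D+1)^h$, since $D$-th powers span the forms of degree $D$ in $h$ variables. Multiplying the bounds and using $kq=O(\log^8r)$ proves the theorem. ∎

**Corollary 2.** *A tensor of order $N$ and commutative rank at most $r$ has border rank at most $\exp(O(\log^{10}(rN)))$, whatever the dimensions of its factors.*

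*Proof.* It is obtained by linear maps on the factors from the symmetric tensor of the form $z\mapsto\lambda(z^N)$ on $A$. The derivatives of each order of this form span a space of dimension at most $\dim A$. ∎

## 7 Vanishing across disjoint blocks

Proposition 1 concerns a ring in which each player can occur many times. In a tensor each player occurs once. To close this gap, we use pools of other players to imitate repeated occurrences of a few planes.

Fix planes and bases as in Lemma 1, and an integer $s\ge1$. Let $J\subseteq P_H$ and $c\in H$. A *chain for $(J,c)$* is a sequence $u_0,\dots,u_s\in P_{H\setminus\{c\}}$ such that

$$y_c\otimes u_i-x_c\otimes u_{i+1}\in J\qquad(0\le i<s).\tag{9}$$

Modulo $J$, the element $u_i$ then behaves like $x_c^{s-i}y_c^i$.

**Lemma 5 (Chains).** *Let $L=m+1$ and $|H_0|=2sm+L$. There are distinct $c_1,\dots,c_L\in H_0$ and subspaces $J_l\subseteq P_{H_l}$, where $H_l=H_0\setminus\{c_1,\dots,c_l\}$, with the following properties.*

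1. *$J_0$ is the space of relations in $P_{H_0}$.*
2. *$J_l$ is the span of all entries of all chains for $(J_{l-1},c_l)$.*
3. *$J_L=P_{H_L}$.*

*Proof.* Suppose that $|H|\ge2sm$ and that $J\subseteq P_H$ contains the relations and has codimension $\rho$. By Lemma 1, $P_H/J$ has a basis of monomials with at most $m$ factors $y_b$ each. Some $y_c$ occurs in at most $\rho/(2s)$ of them. So $x_c\otimes P_{H\setminus\{c\}}+J$ has codimension at most $\rho/(2s)$.

Put $D_0=P_{H\setminus\{c\}}$ and $D_{i+1}=\{u:y_c\otimes u\in x_c\otimes D_i+J\}$. Then

$$\operatorname{codim}D_{i+1}\le\operatorname{codim}(x_c\otimes D_i+J)\le\operatorname{codim}D_i+\rho/(2s).$$

Every element of $D_s$ starts a chain, so the span of the chain entries has codimension at most $\rho/2$. This span contains every relation $u$, since $(u,0,\dots,0)$ is a chain. We can therefore repeat the step. After $L$ steps the codimension is at most $r/2^L<1$. ∎

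**Proposition 2 (From the Segre ring to the tensor).** *Let $q\ge2$ and $\ell=\max\{q,m+1,16\}$. For $1\le b\le\ell^{16}$, let $B_b$ be disjoint nonempty sets of players and let $g_b\in V_{B_b}$. Suppose that, in the Segre ring of each $B_b$,*

$$g_b\mathcal R_{q-1}\subseteq I_{B_b}\mathcal R_{q-1}.\tag{10}$$

*Then $\bigotimes_bg_b$ is a relation.*

*Proof.* For a set $S$ of blocks, $V_S$ denotes the space of all players in those blocks.

*Step 1: arranging the blocks.* For each block choose generic $\xi_b,\zeta_b\in V_{B_b}$ and a generic $\alpha_b\in\mathbb C^q$ with coordinate sum zero. Put $P_b=\operatorname{span}(\xi_b,\zeta_b)$ and

$$\delta_b=\sum_{l=1}^q\alpha_{b,l}\ \xi_b^{\otimes(l-1)}\otimes\zeta_b\otimes\xi_b^{\otimes(q-l)}.\tag{11}$$

The image of $\delta_b$ in $\operatorname{Sym}^qP_b$ is zero. Goodness inside a set $T$ of blocks will refer to the space of relations in $P_T$.

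Put $s=\ell^3$, $L=m+1$, $M=2sm+L\le2\ell^4$ and $j=\ell^8$. Assign distinct blocks uniformly at random to $s$ *pools* of size $M$ and $sL(s+1)$ *target groups* of size $j+qm$. This uses at most $2\ell^7+4\ell^{15}\le\ell^{16}$ blocks.

A *transversal* consists of one block from each pool. We require that every transversal $C$ be good in $C\cup S'$, for every $j$-element subset $S'$ of every target group.

Fix the positions occupied by $C$ and $S'$, and condition on the set $C\cup S'$. By Lemma 3, the probability of failure is at most $r^q/\binom{s+j}s\le r^q(s/j)^s$. The union bound is

$$M^s\cdot2\ell^7\cdot(2\ell^8)^{\ell^2}\cdot2^{\ell^2}(s/j)^s\le2\ell^7\bigl(4\ell^8(2/\ell)^\ell\bigr)^{\ell^2}<1.$$

Fix an assignment that meets the requirement.

*Step 2: the hypothesis of Lemma 4.* Let $C$ be a transversal, let $S$ be a target group, and let $J$ be the space of relations in $P_C\otimes V_S$. We verify (4) for $G=g_S$.

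Suppose that $|(p\otimes\Phi)(J)|\le1$. Put $\Lambda=|\Phi(V_S)|$, which we may assume is nonzero, and consider the subspace

$$Z=\{z\in V_S^{\otimes q}:|\Phi^{\otimes q}(z)|\le\Lambda^{q-1}\}.$$

It contains two kinds of elements.

- It contains every element with a relation in one of its $q$ copies. Indeed, if $h\in V_S$ is a relation, then $P_C\otimes h\subseteq J$, so $|\Phi(h)|\le1$.
- It contains $\delta_{S'}\otimes V_{S\setminus S'}^{\otimes q}$ whenever $S'\subseteq S$ and $|S'|=j$. This is Lemma 3 applied to the contractions of $\Phi$ over $S\setminus S'$. By genericity, it remains true for all choices of the parameters in (11) on $S'$.

Let $\mathfrak d_b$ be the kernel of the multiplication map $V_{B_b}^{\otimes q}\to\mathcal R_q$. We claim that $\bigotimes_{b\in S}\mathfrak d_b\subseteq Z$.

Choose generic bases $x_i,y_i$ for the individual players. The space $\mathfrak d_b$ is spanned by elements in which one player $i\in B_b$ carries $x_i\otimes y_i-y_i\otimes x_i$ in two of the copies, with arbitrary vectors in all other positions. Fix such a player and pair of copies in each block.

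In each copy, apply Lemma 1 to the players not occupied by these antisymmetric factors. Modulo elements of the first kind, we may assume that those players carry a monomial with at most $m$ factors $y_i$. In all but at most $qm$ blocks, every unoccupied position then carries $x_i$.

The element on such a block has the form (11). Take $\xi_b=\bigotimes_{i\in B_b}x_i$, obtain $\zeta_b$ by replacing $x_i$ with $y_i$ at the chosen player, and let $\alpha_b$ have two nonzero entries, $1$ and $-1$. The whole element is therefore of the second kind. This proves the claim.

Choose $w_b\in V_{B_b}$ with $|\Phi(w_S)|=\Lambda$. By (10),

$$g_b\otimes w_b^{\otimes(q-1)}\in\mathfrak d_b+I_{B_b}\otimes V_{B_b}^{\otimes(q-1)}.$$

Taking the product over $b\in S$ gives $g_S\otimes w_S^{\otimes(q-1)}\in Z$. Hence $|\Phi(g_S)|\le1$, as required.

*Step 3: removing the repeated occurrences.* Apply Lemma 5 to each pool $\gamma$. In the notation of that lemma, put

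$$\mathcal F_{\gamma,l}=J_l\otimes P_{\{c_1,\dots,c_l\}},\qquad\mathcal F_a=\sum_{l_1+\dots+l_s\le a}\ \bigotimes_{\gamma=1}^s\mathcal F_{\gamma,l_\gamma},$$

where $0\le l_\gamma\le L$. Then $\mathcal F_0$ consists of relations, and $\mathcal F_{sL}$ is the tensor product of all planes in all pools.

Divide the target groups into $sL$ batches of $s+1$ groups. Let $\Gamma_a$ be the product of the $g_b$ in the first $a$ batches. We show by induction that

$$\mathcal F_a\otimes\Gamma_a\ \text{ consists of relations.}\tag{12}$$

The case $a=0$ is clear. For the inductive step it suffices to consider levels with $\sum_\gamma l_\gamma=a$ and every $l_\gamma\ge1$.

In pool $\gamma$, let $c=c_{l_\gamma}$. Choose a chain $u_0,\dots,u_s$ for $(J_{l_\gamma-1},c)$, and arbitrary vectors in the planes of the earlier removed blocks. The chosen blocks $c$ form a transversal $C$.

Substituting $u_i$ for $x_c^{s-i}y_c^i$ and inserting the chosen vectors defines a linear map

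$$\operatorname{Sym}^sP_c\otimes P_c\longrightarrow\mathcal F_{\gamma,l_\gamma}.$$

The kernel of multiplication into $\operatorname{Sym}^{s+1}P_c$ is spanned by the elements

$$x_c^{s-i}y_c^i\otimes y_c-x_c^{s-i-1}y_c^{i+1}\otimes x_c\qquad(0\le i<s).$$

By (9), these are sent into $\mathcal F_{\gamma,l_\gamma-1}$.

Let $S_0,\dots,S_s$ be the groups in batch $a$. Take the tensor product of the maps for all pools and the identity on these groups. Then tensor with $\Gamma_{a-1}$ and reduce modulo relations. By the induction hypothesis, the resulting map factors through

$$\mathcal S_{s+1}\otimes V_{S_0}\otimes\cdots\otimes V_{S_s}.$$

By (1), it vanishes on every product of an element of $\mathcal S_s$, a relation in $P_C\otimes V_{S_i}$, and vectors on the other groups. Step 2 and Lemma 4 show that it vanishes on $\mathcal S_{s+1}\otimes g_{S_0}\otimes\cdots\otimes g_{S_s}$. As the chains and inserted vectors vary, the images of the pool maps span each $\mathcal F_{\gamma,l_\gamma}$. This proves (12).

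For $a=sL$, the product of $\Gamma_{sL}$ with any element of the pool planes is a relation. The planes are generic, so the same holds for arbitrary vectors on the pool blocks. By (1), $\Gamma_{sL}$ is a relation, and therefore so is $\bigotimes_bg_b$. ∎

*Proof of Theorem 2.* We may assume $r\le2^N$. Choose $s_0\ge2$ with $s_0=O(\log r\log N)$ and $2^{s_0}>(2Ns_0+1)^{2m}$. By Lemma 1, Proposition 1 applies with $s=s_0$ to $\mathcal R/(I_B)$ for every $B$. Put $k=3s_0^3(s_0+1)$ and $q=k+s_0(s_0+1)$.

Let $B$ be the union of $k$ disjoint blocks $B_b$, and let $g=\bigotimes_bg_b$ with $g_b\in\overline{I_{B_b}}$. By (1) and (2), $g_b\otimes V_{B\setminus B_b}\subseteq\overline{I_B}$. In the Segre ring of $B$,

$$g\,\mathcal R_{k-1}=\prod_{b=1}^k\bigl(g_b\otimes V_{B\setminus B_b}\bigr)\subseteq(\overline{I_B})^k.$$

Proposition 1 gives $g\mathcal R_{q-1}\subseteq I_B\mathcal R_{q-1}$, which is (10). Apply Proposition 2 to $\ell^{16}$ such unions. Since $k$ and $\ell$ are $O(s_0^4)$, the number of original blocks is $n=k\ell^{16}=O(s_0^{68})$. ∎

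## 8 Open problems

**Problem 1 (Polynomial bounds).** Can $Q(r,N)$ be replaced by $(rN)^{O(1)}$ for commutative rank or for border rank?

**Problem 2 (Removing the limit).** Does Theorem 1 hold for tensor rank, and Theorem 3 for Waring rank? The orders of the series in Lemma 2 are not controlled, so interpolation does not immediately give these statements.

**Problem 3 (Large local dimension).** Does Theorem 1 hold for factors of arbitrary dimension? Theorem 3 answers this for symmetric tensors. In general, the dimension bound of Lemma 1 fails when one player has a large space.

## 9 Discussion

### 9.1 Sparsity and low rank

Katar [1] observed that sparse dividends force small cut ranks and that multiplicative games defeat the converse. Theorem 1 supplies a converse after enlarging the dictionary. Small cut ranks everywhere force quasi-polynomial sparsity among all product games, in the sense of limits. They also force an exact representation that treats every order of the players alike.

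### 9.2 Limitations

The exponents are large, and the bounds say nothing at the sizes where value tensors can be enumerated. The proofs give existence and do not provide an efficient algorithm. The product games may have complex parameters even when the original game is real. Finally, the hypotheses concern exact ranks, so the theorems do not apply directly to numerical ranks measured on language models.

## Appendix: Proof of Lemma 4

We use two standard consequences of resolution of singularities [14]. Let $X$ be a smooth complex projective variety.

- Finitely many rational maps from $X$ to projective varieties become morphisms after a projective birational morphism $\mu:Y\to X$ with $Y$ smooth.
- For such a morphism, $\mu_*\mathcal O_Y=\mathcal O_X$ and $R^i\mu_*\mathcal O_Y=0$ for $i>0$.

Take $X=(\mathbb P^1)^s$, with $H^0(X,\mathcal O_X(d,\dots,d))=\mathcal S_d$. Each $J_a$ defines a map

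$$J_a\otimes\mathcal O_X(-1,\dots,-1)\longrightarrow U_a\otimes\mathcal O_X.$$

Its kernel at general points defines a rational map to a Grassmannian. Resolve these maps by $\mu:Y\to X$, and put $\mathcal L=\mu^*\mathcal O_X(1,\dots,1)$.

On $Y$ the generic kernel extends to a subbundle $\mathcal N_a\subseteq J_a\otimes\mathcal L^{-1}$. The quotient $\mathcal E_a$ is a vector bundle with a map to $U_a\otimes\mathcal O_Y$ that is injective on general fibres.

We first show that $G_a$ comes from a global section of $\mathcal E_a$. An arc $\operatorname{Spec}\mathbb C[[t]]\to Y$ determines a point $p$ of $P_C$. By (4), $G_a$ belongs to the $\mathbb C[[t]]$-span of the contractions of $J_a$ with $p$. Otherwise a functional over $\mathbb C((t))$ would be bounded by one on that span and exceed one at $G_a$.

Constant arcs show that $G_a$ is a rational section of $\mathcal E_a$. If it had a pole along a prime divisor, an arc transverse to that divisor at a general point would violate the preceding statement. Since $Y$ is smooth, the section is regular.

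Consider the complexes of vector bundles

$$\mathcal P_a=[\,J_a\otimes\mathcal L^{-1}\to U_a\otimes\mathcal O_Y\,],\qquad\mathcal Q_a=[\,\mathcal N'_a\to\mathcal O_Y\,]$$

in degrees $-1$ and $0$. Here $\mathcal N'_a$ is the fibre product of $J_a\otimes\mathcal L^{-1}\to\mathcal E_a$ and $G_a:\mathcal O_Y\to\mathcal E_a$. There is a chain map $\mathcal Q_a\to\mathcal P_a$ that equals $G_a$ in degree zero.

The differential of $\mathcal Q_a$ is surjective with kernel $\mathcal N_a$. Hence $\bigotimes_a\mathcal Q_a$ is quasi-isomorphic to $\bigotimes_a\mathcal N_a$ placed in degree $-(s+1)$. Since $\dim Y=s$,

$$\mathbb H^0\Bigl(Y,\mathcal L^{s+1}\otimes\bigotimes_a\mathcal Q_a\Bigr)=H^{s+1}\Bigl(Y,\mathcal L^{s+1}\otimes\bigotimes_a\mathcal N_a\Bigr)=0.$$

For $u\in\mathcal S_{s+1}$, the class of $u\otimes G_0\otimes\cdots\otimes G_s$ in $\mathbb H^0(Y,\mathcal L^{s+1}\otimes\bigotimes_a\mathcal P_a)$ is the image of a class in this zero group. It therefore vanishes.

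Finally, the terms of $\mathcal L^{s+1}\otimes\bigotimes_a\mathcal P_a$ are sums of line bundles $\mathcal L^d$ with $0\le d\le s+1$. These have no higher cohomology, and their spaces of sections are $\mathcal S_d$. So the hypercohomology group of this complex in degree zero is the cokernel of

$$\bigoplus_a\mathcal S_s\otimes J_a\otimes\bigotimes_{a'\ne a}U_{a'}\longrightarrow\mathcal S_{s+1}\otimes\bigotimes_aU_a.$$

The vanishing of the class is the required inclusion. ∎
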